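# Periodic-Probe: The Price of an Unknown Period in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelized bandits whose reward function repeats, exactly or approximately, with an unknown period $\tau$. Let $\gamma$ be the maximum information gain and $\zeta$ the distance from exact periodicity. When $\tau$ is known, regret $\tilde O(\sqrt{\tau T\gamma_{T/\tau}}+\zeta T)$ is attainable. We determine the cost of not knowing it. For every kernel, one polynomial-time algorithm has regret $\tilde O(\sqrt{\tau T\gamma_{T/\tau}}+\sqrt{\gamma_{T/\tau}}\,\zeta T)$ for all periods at once, with no condition on the strength of the seasonal signal. An unknown period is therefore free in the exact model. We then show that the factor $\sqrt\gamma$ on the model error cannot be improved in general. Moreover, in linear bandits with an oblivious adversary, competing with all periodic policies at the usual $\sqrt{dT}$ rate requires exponent $1$ on $\tau$ rather than $1/2$. This holds even when the optimal action is exactly periodic.

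## 1 Introduction

Many sequential decisions are made in an environment that follows a season. Ride requests, road congestion and electricity demand all change quickly, but they return to earlier states. A method that forgets old data cannot use this repetition, whereas a method that knows the period can pool observations from the same phase.

Cai, Cen, Leng and Song (2021) formalized this idea for Gaussian process (GP) bandits. With a known period $\tau$, their Periodic-GP-UCB has regret $\tilde O(\sqrt{\tau T\gamma_{T/\tau}})$. They point out that the period may be misspecified and that the environment may be only approximately periodic. Their theory covers neither case.

An unknown period creates a conflict in the amount of exploration. If the environment is stationary, the learner may spend only about $\sqrt{T\gamma_T}$ on inferior actions. That is too little to learn even one pattern with many phases, and there are $T$ candidate periods. Our contributions are as follows.

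- **The exact model.** For every kernel, the known-period rate is attainable without knowing the period (Theorem 1). The resulting rates are minimax optimal, up to logarithms, for the squared exponential and Matérn kernels.
- **The approximate model.** A deviation $\zeta$ from periodicity costs $\zeta T$ when the period is known and $\sqrt\gamma\,\zeta T$ when it is unknown. The extra factor is necessary (Theorem 2).
- **The adversarial model.** For linear bandits in dimension $d$, regret $\tilde O(\tau^\beta\sqrt{dT})$ against all periodic policies is attainable if and only if $\beta\ge1$ (Corollary 2).

## 2 Framework

### 2.1 Problem Statement

Let $\mathcal A$ be a finite action set, and let $k$ be a known kernel with feature map $\phi$ and $k(a,a)\le1$. Continuous action sets are treated in Corollary 1. The reward functions $f_t=\langle\theta_t,\phi(\cdot)\rangle$, with $\|\theta_t\|\le1$, are fixed in advance. This is the frequentist version of the GP model. The horizon $T\ge2$ is known.

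In round $t$ the learner plays $a_t$ and observes $y_t=f_t(a_t)+\xi_t(a_t)$. The noise vectors $\xi_t$ are independent across rounds, with centered $1$-sub-Gaussian coordinates. Their laws are otherwise unknown. The gap function and the regret are
$$G_t(a)=\max_{a'}f_t(a')-f_t(a)\in[0,2],\qquad R_T=\sum_{t=1}^TG_t(a_t).$$

Let $\gamma_x$ be the larger of $1$ and the maximum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $\lceil x\rceil$ actions, with repetition allowed. It is nondecreasing and subadditive in $x$.

### 2.2 Approximately Periodic Model

A *clock* is a map $c$ on $\{1,\dots,T\}$. Its level sets are its *cells*, and $|c|$ is their number. The learner is given a finite family $\mathcal C$ of clocks that contains $t\mapsto t\bmod\tau$ for every $\tau\le T$. Define
$$\zeta_c^2=\min_F\frac1T\sum_{t=1}^T\|f_t-F_{c(t)}\|_\infty^2,\qquad D_c=|c|+T\zeta_c^2,$$
where $F$ assigns a function on $\mathcal A$ to each cell. We write $\zeta_\tau$ for the clock $t\bmod\tau$. The periodic stationary model of Cai et al. (2021) is the case $\zeta_\tau=0$.

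**Remark 1.** Every $f_t$ belongs to the reproducing kernel Hilbert space, so $\zeta$ measures error in time only. This differs from misspecification in the action variable, where a $\sqrt d$ amplification is known (Lattimore, Szepesvári and Weisz, 2020). Here there is no amplification when the period is known.

### 2.3 Related Works

Chen, Wang and Wang (2020) treat finitely many arms with unknown periods. Their policy first identifies the periods by spectral analysis, which needs short periods and detectable spectral peaks. Oh, Appavoo and Gilbert (2019) compete with periodic policies against an adversary, with regret governed by the largest candidate period. Jayraj, Goyal and Goyal (2026) obtain square-root regret for one or two oscillators of unknown frequency. None of these results adapts to the number of phases of an arbitrary pattern.

General model selection (Agarwal et al., 2017; Pacchiano et al., 2020), tuned for $\sqrt T$ regret, pays linearly in model complexity. Marinov and Zimmert (2021) show that optimal adaptation is impossible for some policy classes, and for switching policies against an adaptive adversary. In contrast, an unknown number of switches is free in stochastic bandits (Auer, Gajane and Ortner, 2019), including linear ones (Hong, Li and Tewari, 2023). Zhang (2026) addresses switching against an oblivious adversary.

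Our upper bound uses the principle that testing a model can be cheaper than learning it. Foster, Krishnamurthy and Luo (2019) applied this principle to bandit model selection, building on Kong and Valiant (2018), and obtained $T^{2/3}$-type regret. We also use design-based importance weighting (Camilleri, Jamieson and Katz-Samuels, 2021; Hong et al., 2023), clustering with exponential radii (Bartal, 1996), and Levin's work investment strategy (Goldreich, 2014). Our lower bound combines moment matching with limited independence (Alon, Babai and Itai, 1986).

## 3 Method

Periodic-Probe runs in epochs. Each epoch has a first round $t_0$, a level $L$, and a fixed pool $\mathcal P$ of clocks with at most $L$ cells. It forecasts the gap function and tests the clocks in the pool.

Let $\delta\in(0,1)$. Let $\ell$ be the smallest odd integer above $C_0\log(2T|\mathcal A||\mathcal C|/\delta)$, where $C_0$ is a large absolute constant.

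### 3.1 Reward Learning Algorithm

For a power of two $L\ge1$, put
$$\epsilon_L=\sqrt{L\gamma_{T/L}/T},\qquad \mathcal S_L=\{2^i\epsilon_L:i\ge0\}\cap(0,400].$$
Call $L$ a *level* if $\epsilon_L<1$. Along powers of two, $\epsilon_L$ is nondecreasing and $\epsilon_L/\sqrt L$ is nonincreasing.

For a nonempty $S\subseteq\mathcal A$, select $\lceil T/L\rceil$ points successively, each maximizing the GP posterior variance over $S$ under unit noise. Let $\pi_L(S)$ be their empirical distribution. Write
$$\Sigma(p)=\mathbb E_{a\sim p}\,\phi(a)\phi(a)^\top,\qquad \mathsf N(w)=\min\{2,\,w-\min w\}.$$

Given earlier estimates $\hat f_s$, the forecasts in round $t$ are
$$g_t^c=\mathsf N\big(-\operatorname{avg}\{\hat f_s:t_0\le s<t,\ c(s)=c(t)\}\big),\qquad g_t=\mathsf N\big(\operatorname{median}_{c\in\mathcal P}g_t^c\big).$$
An empty average is zero, and the median is pointwise. Define
$$p_t=\sum_{\Delta\in\mathcal S_L}\frac{\epsilon_L}{2\Delta}\,\pi_L(\{a:g_t(a)\le\Delta\}),$$
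with the remaining mass placed on a zero of $g_t$.

A fair coin makes round $t$ a *learning round* or a *test round*. In a learning round we draw $a_t\sim p_t$ and set
$$\hat f_t(a)=2\phi(a)^\top\{\Sigma(p_t)+(L/T)I\}^{-1}\phi(a_t)\,y_t .$$
In a test round we set $\hat f_t=0$. Thus test observations never affect the forecasts within an epoch.

### 3.2 Testing a Clock

For nonnegative functions on $\mathcal A$, let $\rho(g,g')=\|\sqrt g-\sqrt{g'}\|_\infty$.

A *probe* is a random action sequence that tends to repeat the same inexpensive action on rounds with similar forecasts. Its *type* is a triple $(H,\Delta,m)$, where $H$ is any level, $\Delta\in\mathcal S_H$, and $m\le T$ is a power of two. It is generated online as follows.

1. Each round $s$ draws an independent $\eta_s\sim\mathrm{Exp}(1)$, and then an action from $\pi_H(\{a:g_s(a)\le(\eta_s+1)^2\Delta\})$.
2. The *leader* of round $t$ is the earliest $s\in[t_0,t]$ with $\rho(g_s,g_t)\le\eta_s\sqrt\Delta$.
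3. The probe's action $b_t$ is the action drawn by the leader of $t$.

We create $m\ell$ independent probes of each type. Independently in each test round, we select at most one probe, choosing each with probability
$$r=\frac{\epsilon_H}{\ell^4m\Delta\sqrt H}.$$
There are at most $\ell^3$ types, so these probabilities sum to at most one. For a given probe, $\hat x_t=y_t\mathbf 1\{\text{selected}\}/r$ is an unbiased estimate of $x_t=f_t(b_t)$. Each test round also receives an independent uniform color in $\{1,\dots,\ell\}$.

Fix a probe, a round $n$, a clock $c\in\mathcal P$, and a clock $c'\in\mathcal C$ with $|c'|\le H$. Let $\mathcal T_n$ be the set of test rounds in $[t_0,n]$. The *core* $\Omega$ consists of those $t\in\mathcal T_n$ for which $b_t$ is the strict majority action of the probe on $\{s\in\mathcal T_n:c'(s)=c'(t)\}$.

On the rounds of $\Omega$ with color $i$, define two linear spaces. The space $V_i$ consists of functions of $(c(t),b_t)$, and $V_i'$ consists of functions of $c'(t)$. Let $\Pi^i$ be the orthogonal projection onto $(V_i+V_i')\cap V_i^\perp$. Its rank is at most $H$. Put
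$$Z_i=\sum_{s\ne t}\Pi^i_{st}\hat x_s\hat x_t .$$
We *reject* $c$ after round $n$ if, for some probe and some $c'$,
$$\operatorname{median}_iZ_i>2L+100\sqrt H/r.\tag{1}$$

### 3.3 Action Selection Strategy

> **Algorithm 1: Periodic-Probe**
>
> Start with $L=1$ and $\mathcal P=\{c\in\mathcal C:|c|\le1\}$.
>
> 1. If $\epsilon_L\ge1$, play arbitrarily until $T$. Otherwise start an epoch with fresh data and randomness.
> 2. In a learning round, play $a_t\sim p_t$. In a test round, play the action of the selected probe, or a zero of $g_t$ if no probe is selected.
> 3. Apply (1) after each round. End the epoch once at least a quarter of $\mathcal P$ has been rejected.
> 4. Remove the rejected clocks. If none remain, double $L$ and reset $\mathcal P=\{c\in\mathcal C:|c|\le L\}$. Return to step 1.

The algorithm uses a number of arithmetic operations polynomial in $T$, $|\mathcal A|$, $|\mathcal C|$ and $\ell$.

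## 4 Regret Analysis

All proofs are in the supplementary sections.

### 4.1 Preliminary Definitions

We write $x\lesssim y$ for $x\le C\ell^Cy$, where $C$ is an absolute constant that may change from line to line. For a finite set $J$ with a pseudometric $\mathsf d$, define
$$\operatorname{disp}(J)=\frac1{|J|}\sum_{s,t\in J}\mathsf d(s,t)^2,\qquad \operatorname{disp}(\emptyset)=0.$$

For a set of rounds $I$, let $W(c,I)$ be the sum of $\operatorname{disp}(J\cap I)$ over the cells $J$ of $c$, with $\mathsf d(s,t)=\rho(G_s,G_t)$. Since $\rho(G_s,G_t)^2\le2\|f_s-f_t\|_\infty$, the triangle and Cauchy–Schwarz inequalities give
$$W(c,I)\le4T\zeta_c.\tag{2}$$
The forecast errors in an epoch are $e_t=\rho(g_t,G_t)^2$ and $\mathcal E_n=\sum_{t=t_0}^ne_t$.

### 4.2 Regret Bound of Periodic-Probe

**Theorem 1.** For every kernel and every reward sequence, each of the following holds with probability at least $1-\delta$.

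(a) Periodic-Probe satisfies
$$R_T\lesssim\min_{c\in\mathcal C}\sqrt{D_cT\gamma_{T/D_c}}\ \le\ \min_{\tau\le T}\big(\sqrt{\tau T}+\zeta_\tau T\big)\sqrt{\gamma_{T/\tau}}.$$

(b) Suppose a clock $c$ is given. Run one epoch until time $T$, with $\mathcal P=\{c\}$ and $|c|\le L<2|c|$, ignoring rejections. Then
$$R_T\lesssim\sqrt{|c|T\gamma_{T/|c|}}+\zeta_cT.$$

**Corollary 1.** Let the rewards have an unknown exact period $\tau\le T$.

1. For the linear kernel on a finite subset of the unit ball of $\mathbb R^d$, $R_T\lesssim\sqrt{d\tau T}$.
2. For the squared exponential kernel on $[0,1]^d$, $R_T=\tilde O(\sqrt{\tau T})$.
3. For the Matérn kernel with $\nu>1/2$ on $[0,1]^d$, $R_T=\tilde O\big(\tau^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big)$.

In the last two cases $d$ and the kernel are fixed. The unit ball is uniformly Hölder continuous, so a grid with $\log|\mathcal A|=O(\log T)$ adds $O(1)$ regret. The rates then follow from the information gain bounds of Srinivas et al. (2010) and Vakili, Khezeli and Picheny (2021).

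These two rates are optimal up to logarithms even when $\tau$ is known. To see this, give each phase an independent hard instance of Scarlett, Bogunovic and Cevher (2017) with horizon $\lfloor T/\tau\rfloor$.

**Remark 2.** The period need not be an integer. Suppose $f_t=F(\cdot,t/\tau)$, where $F$ is $1$-periodic and uniformly $\beta$-Hölder in its second argument, with $\beta\le1$. Add the clocks $\lfloor q(\omega t\bmod1)\rfloor$ for $q\le T$ and $\omega\in T^{-2}\mathbb Z\cap[0,1)$. For each $q$, one of them has $\zeta_c=O(q^{-\beta})$. For the squared exponential kernel, the regret is then $\tilde O(T^{(\beta+1)/(2\beta+1)})$ with neither $\tau$ nor $\beta$ known.

### 4.3 Characterizing the Cost of Model Error

Parts (a) and (b) of Theorem 1 differ by a factor $\sqrt\gamma$ on the model error. This difference is unavoidable.

**Theorem 2.** Fix an integer $j\ge2$ and let $T$ be sufficiently large. Let $B\ge\log^3T$ be an integer, let $P=B^{j+2}$, and let $d$ be a power of two. Assume
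$$P^j\le T,\qquad P\le d\le T/P^3.$$
There is a set $\mathcal A$ in the unit ball of $\mathbb R^{d+1}$, with $\log|\mathcal A|=O(\log^2T)$, for which the following holds under the linear kernel and standard Gaussian noise. For every algorithm there are a period $\tau\le P$ and a reward sequence such that:

1. $\zeta_\tau\le\sqrt{P^3/T}$;
2. the optimal action is unique in each round and is exactly $\tau$-periodic;
3. with probability at least $1/4$,
$$R_T\ge\frac{\sqrt B}{120j}\,\tau^{j/(j+2)}\sqrt{dT}.$$

**Corollary 2.** Consider linear kernels with $\log|\mathcal A|=O(\log^2T)$, and guarantees that hold for all $\tau$ simultaneously.

(a) Let $d\in[T^{0.1},T^{0.9}]$ be a power of two. Suppose that, on all such action sets in $\mathbb R^{d+1}$, an algorithm guarantees
$$\mathbb ER_T\le\operatorname{polylog}(T)\sqrt{\tau T\gamma_{T/\tau}}+\alpha\,\zeta_\tau T.$$
Then $\alpha\ge\sqrt{\gamma_T}/\operatorname{polylog}(T)$.

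(b) Expected regret $\tilde O(\tau^\beta\sqrt{dT})$ against the best $\tau$-periodic action sequence, for every dimension and every reward sequence fixed in advance, is attainable if and only if $\beta\ge1$. The same threshold holds for the guarantee $\mathbb ER_T=\tilde O(\tau^\beta\sqrt{dT}+\zeta_\tau T)$.

**Remark 3.** In the exact model, a season reveals itself through correlations between rounds of equal phase. One small sample can check these correlations for every candidate period. The lower bound adds faint, unprofitable seasons at many prime periods, with the same correlations as a profitable one. The learner must then examine the candidate periods essentially one at a time.

## 5 Discussion

Up to logarithms, an unknown period costs nothing in the periodic stationary model. Outside that model, the worst-case cost over kernels is a factor $\sqrt\gamma$ on the model error.

Several questions remain. The lower bound uses a high-dimensional linear kernel, and we do not claim that the amplification is necessary for independent arms or for Matérn kernels. Our guarantees assume a norm bound rather than a GP prior. Finally, we have not optimized the logarithmic factors or evaluated the algorithm empirically.

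---

# Supplementary to "Periodic-Probe"

## A Proof of Theorem 1

Fix $c_*\in\mathcal C$, and let $D$ be the smallest power of two with $D\ge D_{c_*}$. For part (a) it suffices to prove $R_T\lesssim\epsilon_DT$. This is trivial if $\epsilon_D\ge1$, so assume that $D$ is a level.

Condition on the history before an epoch. For the analysis, continue that epoch until $T$ with its pool unchanged. The continued process agrees with the algorithm until the epoch ends.

"With high probability" means with failure probability at most $(T|\mathcal A||\mathcal C|\ell)^Ce^{-\ell/C}$. This allows union bounds over rounds, actions, clocks, probes and colors. For $C_0$ large enough, the total failure probability over all epochs is at most $\delta$.

### A.1 Preliminary Results

**Designs.** Let $n=\lceil T/L\rceil$, and let $\sigma_i^2$ be the posterior variance after the first $i$ points $a_1,\dots,a_i$ selected for $\pi_L(S)$. For $a\in S$, greedy selection gives
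$$n\sigma_n^2(a)\le\sum_i\sigma_{i-1}^2(a_i)\le\frac1{\log2}\sum_i\log\{1+\sigma_{i-1}^2(a_i)\}\le3\gamma_{T/L}.$$
Since $L/T\ge1/n$,
$$\phi(a)^\top\{\Sigma(\pi_L(S))+(L/T)I\}^{-1}\phi(a)\le3\gamma_{T/L}\qquad(a\in S).\tag{3}$$

**Exponential moments.** Let $w$ be a weight determined before the noise of round $t$, with $|\lambda w|\le1/2$. Sub-Gaussianity and $e^x\le1+x+x^2$ for $|x|\le1$ give, conditionally on the past,
$$\mathbb Ee^{\lambda wy_t}\le1+\lambda\mathbb E[wf_t(a_t)]+3\lambda^2\mathbb Ew^2.\tag{4}$$

**Normalization.** For $w\ge0$ we have $\min w\le\rho(w,G_t)^2$, because $G_t$ has a zero. Subtracting $\min w$ changes $\sqrt w$ by at most $\sqrt{\min w}$. Clipping at $2$ cannot increase the distance to $G_t$. Hence
$$\rho(\mathsf N(w),G_t)\le2\rho(w,G_t).\tag{5}$$

**Lemma 1 (thinning).** Let $\mathsf d\le2$ on $J$, and let $J'$ retain each point of $J$ independently with probability $p$. With probability at least $1-|J|e^{-\ell}$,
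$$\operatorname{disp}(J)\le(8/p)\{\operatorname{disp}(J')+4\ell\}.$$

*Proof.* For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So, with the stated probability, every $o\in J$ satisfies
$$\sum_{t\in J'}\mathsf d(t,o)^2\ge\frac p2\sum_{t\in J}\mathsf d(t,o)^2-4\ell.$$
By averaging over $J'$, some $o$ makes the left side at most $\operatorname{disp}(J')$. Any $o$ does so if $J'$ is empty. Finally, $\operatorname{disp}(J)\le4\sum_{t\in J}\mathsf d(t,o)^2$. ∎

### A.2 Error of the Forecast

**Lemma 2.** With high probability, for all $n$ and all $\mathcal P'\subseteq\mathcal P$ with $|\mathcal P'|\ge\frac34|\mathcal P|$,
$$\mathcal E_n\lesssim\epsilon_LT+\max_{c\in\mathcal P'}W(c,[t_0,n]).$$

*Proof.* Write $\epsilon=\epsilon_L$ and $\gamma=\gamma_{T/L}$, so that $L\gamma=\epsilon^2T$.

**Step 1 (one estimate).** The smallest $\Delta\in\mathcal S_L$ with $\Delta\ge g_s(a)$ is at most $2(\epsilon+g_s(a))$. By (3),
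$$v_s(a):=\phi(a)^\top\{\Sigma(p_s)+(L/T)I\}^{-1}\phi(a)\le12\gamma(\epsilon+g_s(a))/\epsilon.$$
Thus $\hat f_s(a)=wy_s$ with $\mathbb Ew^2\le2v_s(a)$ and $|w|\le72\gamma/\epsilon$. Its conditional bias is at most
$$\sqrt{(L/T)v_s(a)}\le\sqrt{12\epsilon(\epsilon+g_s(a))}.$$

**Step 2 (one cell).** Fix $c\in\mathcal P$ and a round $t$ that has $h\ge1$ predecessors in its cell during the epoch. A bar denotes the average over these predecessors. Put $u_t=\epsilon+\gamma\ell/(h\epsilon)$.

Apply the supermartingale given by (4) with $\lambda=\pm\kappa\epsilon/(144\gamma)$, for each dyadic $\kappa\in[1/(4T),1]$. With high probability, the average of $\hat f_s(a)$ differs from the average of its conditional means by at most $\kappa(\epsilon+\bar g(a))/2+144u_t/\kappa$. Optimizing $\kappa$ and adding the bias gives
$$|\operatorname{avg}\hat f_s(a)-\bar f(a)|\le C\big(\sqrt{u_t\bar g(a)}+u_t\big).$$

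Minkowski's inequality gives $\sqrt{\bar g}\le\sqrt{\bar G}+\sqrt{\bar e}$. Set $z=C(u_t+\sqrt{u_t\bar e})$ with $C$ large enough, and set $w=\operatorname{avg}(\max f_s-\hat f_s)$. Then $|w-\bar G|\le\sqrt{z\bar G}+z$, and therefore
$$(\sqrt{\bar G}-\sqrt z)^2\le w+2z\le(\sqrt{\bar G}+2\sqrt z)^2.$$
Now $g_t^c=\mathsf N(w+2z)$. Also $\rho(\bar G,G_t)^2\le\operatorname{avg}_s\rho(G_s,G_t)^2$, again by Minkowski's inequality. Hence (5) yields
$$\rho(g_t^c,G_t)^2\le32z+8\operatorname{avg}_s\rho(G_s,G_t)^2.\tag{6}$$

**Step 3 (sum over rounds).** The first rounds of the cells contribute at most $2L\le2\epsilon T$. Each round has total weight at most $1+\log T$ in all later averages. Thus $\sum_tu_t\lesssim\epsilon T$ and $\sum_{t\le n}\bar e\lesssim\mathcal E_n$.

In each cell $J$, restricted to $[t_0,n]$, choose $o$ with $\sum_{t\in J}\rho(G_t,G_o)^2\le\operatorname{disp}(J)$. The triangle inequality through $o$ bounds the sum over $J$ of the last term in (6) by $C\log T\cdot\operatorname{disp}(J)$. By Cauchy–Schwarz,
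$$\sum_{t=t_0}^n\rho(g_t^c,G_t)^2\lesssim\epsilon T+\sqrt{\epsilon T\mathcal E_n}+W(c,[t_0,n]).$$

**Step 4 (the median).** At each action, at least half of the numbers $\sqrt{g_t^c(a)}$ are at least as far from $\sqrt{G_t(a)}$ as the square root of the median is. At least $|\mathcal P|/4$ of these clocks lie in $\mathcal P'$. By (5),
$$e_t\le\frac{16}{|\mathcal P|}\sum_{c\in\mathcal P'}\rho(g_t^c,G_t)^2.$$
Sum over $t$, apply Step 3, and absorb the square-root term. ∎

### A.3 Validity and Power of the Test

**Lemma 3.** Let $L\le D$. With high probability:

(a) if $L=D$, then $c_*$ is never rejected;

(b) every $c\in\mathcal P$ not rejected by the end of round $n$ satisfies
$$W(c,[t_0,n])\lesssim\epsilon_DT+\sqrt{\epsilon_DT\mathcal E_n}.$$

*Proof.* Let $\mathcal G$ be generated by all the coins and all the data of learning rounds. It determines every $g_t$. Given $\mathcal G$, the probes are independent of one another and of the colors.

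**Step 1 (the statistic).** Condition on $\mathcal G$, the probes and the colors. For a fixed probe, the $\hat x_t$ are independent, with means $x_t\in[-1,1]$ and variances at most $v=2/r$.

Put $Y_i=\|\Pi^ix\|^2$, and let $M$ be $\Pi^i$ with its diagonal set to zero. Then $Y_i-H\le\mathbb EZ_i\le Y_i$, and
$$\operatorname{Var}Z_i\le4v\|Mx\|^2+2v^2\|M\|_F^2\le8v(Y_i+H)+2v^2H.$$
Chebyshev's inequality and $H\le\sqrt H/r$ show that, with probability at least $0.9$,
$$Y_i/2-100\sqrt H/r\le Z_i\le2Y_i+100\sqrt H/r.\tag{7}$$
Different colors use disjoint rounds. So with high probability (7) holds for more than half of the colors, in every test.

If $c=c_*$ and $L=D$, then $Y_i\le\operatorname{dist}(x,V_i)^2\le T\zeta_{c_*}^2\le L$. This proves (a).

**Step 2 (consequence of non-rejection).** From now on write $\epsilon=\epsilon_D$ and $\gamma=\gamma_{T/D}$. Consider probes of type $(D,\Delta,m)$ with $c'=c_*$. On the core, $b_t$ is a function of $c_*(t)$, so $\operatorname{dist}(x,V_i')^2\le D$.

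If $c$ is not rejected, some color $i$ satisfies both (7) and $Z_i\le2L+100\sqrt D/r$. For that color,
$$\operatorname{dist}(x,V_i)^2\le Y_i+D\lesssim mD\Delta/\epsilon.\tag{8}$$

Let $J$ range over the nonempty cells of $c$ restricted to $\mathcal T_n$. Define the color-free quantity
$$X=\sum_J\frac1{|J|}\sum_{s,t\in J\cap\Omega}\mathbf 1\{b_s=b_t\}(x_s-x_t)^2.$$
With $J_a=\{t\in J\cap\Omega:b_t=a\}$ and $\mathsf d(s,t)=|x_s-x_t|$, we have
$$X=\sum_{J,a}\frac{|J_a|}{|J|}\operatorname{disp}(J_a),\qquad 2\operatorname{dist}(x,V_i)^2=\sum_{J,a}\operatorname{disp}(J_a\cap\{\text{color }i\}).$$
Lemma 1 with $p=1/\ell$ gives $X\le16\ell\operatorname{dist}(x,V_i)^2+32\ell^2L$. By (8), non-rejection implies $X\le m\Theta$ for all $m\ell$ probes of this type. Here $\Theta=C\ell^CD\Delta/\epsilon\ge4$ is deterministic.

**Step 3 (from sampled probes to their mean).** The law of $X$ given $\mathcal G$ does not depend on $m$. If $\Pr(X>m\Theta\mid\mathcal G)>1/m$, then one of the $m\ell$ probes has $X>m\Theta$, except with probability $e^{-\ell}$.

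So with high probability, non-rejection implies $\Pr(X>m\Theta\mid\mathcal G)\le1/m$ for every dyadic $m\le T$. Since $X\le4T$, summing over $m$ gives
$$\mathbb E[X\mid\mathcal G]\le\Theta+\sum_m2\Theta\lesssim D\Delta/\epsilon\qquad(\Delta\in\mathcal S_D).\tag{9}$$

**Step 4 (the contribution of one pair).** For $t\in\mathcal T_n$, let $K(t)$ be its $c_*$-cell in $\mathcal T_n$, and put
$$\sigma_t=\operatorname{avg}_{t'\in K(t)}\rho(g_t,g_{t'})^2,\qquad z_t=\epsilon+e_t+\sigma_t.$$
The triangle inequality and (2) give $\sum_t\sigma_t\le6\mathcal E_n+12T\zeta_{c_*}$. Since $\zeta_{c_*}\le\epsilon$,
$$\sum_tz_t\le7\mathcal E_n+13\epsilon T.\tag{10}$$

Fix $s,t\in J$. Let $\varrho=\rho(G_s,G_t)$ be attained at the action $a$, and label the pair so that $\Gamma:=G_s(a)\ge G_t(a)$. Then $\varrho^2\le\Gamma$. If $a^*$ maximizes $f_s$, then
$$\varrho\sqrt\Gamma\le G_s(a)-G_t(a)\le(f_s-f_t)(a^*)-(f_s-f_t)(a).$$
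Thus $(f_s-f_t)^2\ge\varrho^2\Gamma/4$ at $a$ or at $a^*$.

Put $z=z_s+z_t$. Assign the pair to the scale $\Delta\in\mathcal S_D$ with $16(\Gamma+z)\le\Delta<32(\Gamma+z)$. This scale exists because $\epsilon\le\Gamma+z\le12$. Both $a$ and $a^*$ have $g_s\le2(\Gamma+e_s)\le\Delta$. Define
$$U=\bigcup_{o\in\{s,t\}}\{t'\in K(o):\rho(g_o,g_{t'})^2\le4\sigma_o\}.$$
This set contains $s$ and $t$. By Markov's inequality it also contains at least three quarters of each of $K(s)$ and $K(t)$. Its forecasts have $\rho$-diameter at most $4\sqrt{\Gamma+z}\le\sqrt\Delta$.

Consider the earliest round whose random ball contains the forecast of some round in $U$. It is no later than $\min U$. By memorylessness of the exponential law, its ball contains all these forecasts with probability at least $1/e$. It is then the leader of every round in $U$. In that case $s,t\in\Omega$, and $b_s=b_t$ is drawn from a design $\pi=\pi_D(S)$ with $a,a^*\in S$.

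By (3), Cauchy–Schwarz and $\|\theta_s-\theta_t\|\le2$,
$$\varrho^2\Gamma/4\le3\gamma\,\mathbb E_\pi(f_s-f_t)^2+12\epsilon^2.$$

**Step 5 (sum over pairs).** Sum the last inequality, with weights $1/|J|$, over the pairs assigned to $\Delta$. The weights total at most $T$. By (9), $\gamma D=\epsilon^2T$ and $\Delta\ge\epsilon$,
$$\sum_{\text{pairs at }\Delta}\frac{\varrho^2\Gamma}{|J|}\le12e\gamma\,\mathbb E[X\mid\mathcal G]+48\epsilon^2T\lesssim\Delta\epsilon T.$$
Divide by $\Delta$ and sum over scales. Since $\Delta<32(\Gamma+z)$ and $\Gamma\ge\varrho^2$,
$$\sum_J\frac1{|J|}\sum_{s,t\in J}\frac{\varrho^4}{\varrho^2+z}\lesssim\epsilon T.$$

Write $W=W(c,\mathcal T_n)$. Cauchy–Schwarz and (10) give $W^2\lesssim\epsilon T(W+\mathcal E_n+\epsilon T)$, so $W\lesssim\epsilon T+\sqrt{\epsilon T\mathcal E_n}$. Lemma 1 with $p=1/2$ gives $W(c,[t_0,n])\lesssim W+L$. Since $L\le\epsilon T$, this proves (b). ∎

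### A.4 Bounding the Regret

In a learning round, the conditional mean of $g_t(a_t)$ is at most $\ell\epsilon_L$. With high probability every $\eta_s$ is at most $\ell$, and then $g_t(b_t)\le(2\ell+1)^2\Delta$ for every probe. So in a test round the conditional mean of $g_t(a_t)$ is at most
$$(2\ell+1)^2\max_H\epsilon_H/\sqrt H\lesssim\epsilon_1\le\epsilon_L.$$
Azuma's inequality and $G_t\le2g_t+2e_t$ now give, with high probability for all $n$,
$$\sum_{t=t_0}^nG_t(a_t)\lesssim\epsilon_LT+\mathcal E_n.\tag{11}$$
Part (b) follows from (11), Lemma 2 and (2). It is trivial if $\epsilon_L\ge1$.

For part (a), Lemma 3(a) shows that the level never exceeds $D$. Let $n$ be the penultimate round of an epoch. At that time at least three quarters of the pool is unrejected. Lemmas 2 and 3(b) give
$$\mathcal E_n\lesssim\epsilon_DT+\sqrt{\epsilon_DT\mathcal E_n},$$
and hence $\mathcal E_n\lesssim\epsilon_DT$. The last round costs at most $2$, so by (11) the epoch has regret $\lesssim\epsilon_DT$.

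Each completed epoch removes at least a quarter of the pool. There are therefore $O(\ell)$ epochs per level and $O(\ell^2)$ in all. Choosing the minimizing $c_*$ completes the proof. ∎

## B Proof of Theorem 2 and Corollary 2

### B.1 Two Lemmas

Let $\mu_0$ be the uniform law on $\{\pm d^{-1/2}\}^d$.

**Lemma 4 (one phase).** Let $\mu_1$ be a law on the same cube whose coordinates are $4h$-wise independent and uniform. A procedure adaptively makes at most $n$ observations $2\Delta\langle u,a_i\rangle+\xi_i$, with $\|a_i\|\le1$ and independent standard Gaussian noise. If $n\Delta^2\le d/160$, its transcripts under $u\sim\mu_0$ and $u\sim\mu_1$ are within total variation distance $3\cdot4^{-h}$.

*Proof.* Let $\mathbb Q$ be the law of the transcript when $u=0$. Given $u$, the likelihood ratio with respect to $\mathbb Q$ is $e^X$, where
$$X=M-V/2,\qquad M=\sum_i2\Delta\langle u,a_i\rangle y_i,\qquad V=\sum_i4\Delta^2\langle u,a_i\rangle^2.$$

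Let $p$ be the Taylor polynomial of $e^x$ of degree $2h-1$. For every real $x$,
$$0\le e^x-p(x)\le4^{-h}e^{2|x|}.$$
For a fixed transcript, $p(X)$ has degree less than $4h$ in $u$. Therefore
$$\mathbb E_{\mu_1}e^X\ge\mathbb E_{\mu_1}p(X)=\mathbb E_{\mu_0}p(X).$$
The total variation distance equals $\mathbb E_{\mathbb Q}(\mathbb E_{\mu_0}e^X-\mathbb E_{\mu_1}e^X)_+$. It is thus at most $4^{-h}\mathbb E(e^{2X}+e^{-2X})$, with expectation under $\mathbb Q\otimes\mu_0$.

For fixed $u$ we have $\mathbb E_{\mathbb Q}e^{\pm4M-8V}=1$. Cauchy–Schwarz gives
$$\mathbb Ee^{\pm2X}\le\mathbb Ee^{\pm2M+V}\le(\mathbb Ee^{10V})^{1/2}.$$
For a fixed transcript, each $\langle u,a_i\rangle$ is sub-Gaussian with variance proxy $1/d$. By Jensen's inequality,
$$\mathbb E_{\mu_0}e^{10V}\le\sup_{\|a\|\le1}\mathbb E_{\mu_0}e^{40n\Delta^2\langle u,a\rangle^2}\le(1-80n\Delta^2/d)^{-1/2}\le\sqrt2.$$
Since $2\cdot2^{1/4}<3$, the claim follows. ∎

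**Lemma 5 (many periods).** Take $Q$ primes in $(P/2,P]$. Assume $P^j\le T$ and $n\ge8TQ^{j-1}/P^j$. For any $S\subseteq\{1,\dots,T\}$, at most $2j|S|/n$ of these primes have a residue class containing more than $n$ points of $S$.

*Proof.* Suppose $H$ primes have such a class, and choose one class for each. Let $m(t)$ count the chosen classes containing $t$. By the Chinese remainder theorem, any $j$ of them share at most $2T(2/P)^j$ points of $\{1,\dots,T\}$. Since $m\le j+\binom mj$ and $2^j/j!\le2$,
$$Hn\le\sum_{t\in S}m(t)\le j|S|+2T(2/P)^j\binom Hj\le j|S|+\frac{4HTQ^{j-1}}{P^j}\le j|S|+\frac{Hn}2.\qquad∎$$

### B.2 Proof of Theorem 2

Set
$$Q=B^{j+1},\quad n=\frac{8T}{B^{2j+1}},\quad \Delta=\sqrt{\frac d{160n}},\quad N_0=\frac{Qn}{20j},\quad h=\lceil\log_2P\rceil.$$
Then $n=8TQ^{j-1}/P^j$ and $N_0\le T/2$. Since $Q\le P/\log^3T$, the prime number theorem provides a set $\mathcal Q$ of $Q$ primes in $(P/2,P]$.

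**Step 1 (actions).** For a polynomial $\psi$ over $\mathbb F_d$ of degree less than $4h$, form the vector $d^{-1/2}\big((-1)^{\operatorname{Tr}\psi(x)}\big)_{x\in\mathbb F_d}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathcal U$ be the set of these vectors, so $|\mathcal U|\le d^{4h}$. By polynomial interpolation, a uniform $\psi$ gives a law $\mu_1$ on $\mathcal U$ with $4h$-wise independent uniform coordinates.

The bound of Carlitz and Uchiyama (1957) gives
$$\Big|\sum_x(-1)^{\operatorname{Tr}\psi(x)}\Big|\le(\deg\psi-1)\sqrt d$$
whenever $\operatorname{Tr}\psi$ is nonconstant. Hence distinct vectors of $\mathcal U$ have inner product at most $4h/\sqrt d\le1/2$.

The actions are a safe action with feature $0$, and each $a\in\mathcal U$ with feature $(1,a)/\sqrt2$.

**Step 2 (environments).** The safe action has mean $0$. For $a\in\mathcal U$, put
$$f_t(a)=-\Delta+2\Delta\sum_{q\in\mathcal Q}\langle u_{q,\,t\bmod q},a\rangle,$$
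where the vectors $u_{q,i}$ are independent. Under $\mathbb P_0$ they all have law $\mu_0$. Under $\mathbb P_q$, the vectors of the single prime $q$ have law $\mu_1$ instead.

Let $m_t$ be the sum of the $\mu_0$-distributed vectors used at time $t$. For a unit vector $a$, the variable $\langle m_t,a\rangle$ is sub-Gaussian with variance proxy $Q/d$. So under each of these laws, with probability at least $0.99$,
$$|\langle m_t,a\rangle|\le\kappa:=C\sqrt{Q/d}\,\log T$$
for all $t$, all $a\in\mathcal U$ and all coordinate vectors $a$. Call such an environment *good*.

For large $T$, the assumptions imply
$$\kappa\le\tfrac18,\qquad 2\Delta\kappa\le\tfrac1{10}\sqrt{P^3/T},\qquad \sqrt2\,(3\Delta+2\Delta\kappa\sqrt d)\le1.$$
The last inequality shows that $\|\theta_t\|\le1$ in a good environment. Good environments also have the following properties.

- Under $\mathbb P_0$, $\zeta_1\le2\Delta\kappa$. Every action in $\mathcal U$ has mean at most $-3\Delta/4$, so the safe action is always optimal.
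- Under $\mathbb P_q$, $\zeta_q\le2\Delta\kappa$. The action $u_{q,\,t\bmod q}$ has mean at least $3\Delta/4$, and every other action has mean at most $\Delta/4$.

Thus good environments satisfy claims 1 and 2, with $\tau=1$ and $\tau=q$ respectively.

**Step 3 (a learner that explores often).** Let $S$ be the set of rounds in which the learner plays in $\mathcal U$, and let $E=\{|S|\le N_0\}$. Suppose $\mathbb P_0(E)\le1/2$. With $\mathbb P_0$-probability at least $0.49$, the environment is good and
$$R_T\ge\tfrac34\Delta N_0\ge\frac{\sqrt{BdT}}{120j}.$$
Averaging gives a fixed good environment that satisfies claim 3 with $\tau=1$.

**Step 4 (a learner that explores rarely).** Suppose $\mathbb P_0(E)>1/2$. Call $q$ *light* if every residue class modulo $q$ contains at most $n$ points of $S$. On $E$, Lemma 5 shows that at least $0.9Q$ primes are light. Hence some $q$ satisfies $\mathbb P_0(E,\ q\text{ light})\ge0.45$.

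Stop the learner just before $q$ would cease to be light. The event $\{E,\ q\text{ light}\}$ is determined by this stopped run. Change the laws of $u_{q,0},\dots,u_{q,q-1}$ from $\mu_0$ to $\mu_1$, one at a time. For each change, the stopped run can be simulated from at most $n$ measurements of the vector concerned, with everything else generated internally. By Lemma 4,
$$\mathbb P_q(E)\ge0.45-3q\,4^{-h}\ge0.44.$$

On $E$, the safe action is played at least $T/2$ times. So with $\mathbb P_q$-probability at least $0.43$, the environment is good and
$$R_T\ge\tfrac38\Delta T\ge\frac{B^j\sqrt{BdT}}{96}.$$
Since $B^j\ge q^{j/(j+2)}$, averaging gives claim 3 with $\tau=q$. ∎

### B.3 Proof of Corollary 2

**Part (a).** We have $\gamma_T=O(d\log T)$. So the guarantee implies $\mathbb ER_T\le\Lambda\sqrt{d\tau T}+\alpha\zeta_\tau T$ for some polylogarithmic $\Lambda$. Apply Theorem 2 with $j=2$ and $B=\lceil\max\{\log^3T,(1920\Lambda)^2\}\rceil$. Since $R_T\ge0$,
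$$\frac{\sqrt{Bd\tau T}}{960}\le\Lambda\sqrt{d\tau T}+\alpha B^6\sqrt T.$$
Hence $\alpha\ge\sqrt d/(1920B^6)$, which proves (a).

**Part (b), necessity.** Given $\beta<1$, fix $j\ge6$ with $j/(j+2)\ge\beta$. Let $B$ be a large power of two, and take $d=P^3$ and $T=P^j$. Theorem 2 gives an environment with
$$\zeta_\tau T\le\sqrt{dT},\qquad \mathbb ER_T\ge\frac{\sqrt B}{480j}\,\tau^\beta\sqrt{dT}.$$
Here $\sqrt B$ is a fixed positive power of $T$. The optimal action is $\tau$-periodic, so $R_T$ is also the regret against the best $\tau$-periodic sequence. Both guarantees therefore fail.

**Part (b), sufficiency.** This is the standard exponential weights argument (Bubeck, Cesa-Bianchi and Kakade, 2012) with a nonuniform prior. We may assume that the features span $\mathbb R^d$ and that $d\le T/16$. Give each element of $\mathcal A^\tau$, for $\tau\le T$, prior weight $1/(T|\mathcal A|^\tau)$. Use learning rate $\lambda=1/\sqrt{dT}$.

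Let $q_t$ be the action law induced by the current weights. Let $\pi$ be a Kiefer–Wolfowitz design, so that $\phi(a)^\top\Sigma(\pi)^{-1}\phi(a)\le d$ for all $a$. Play from $p_t=(1-2\lambda d)q_t+2\lambda d\,\pi$, and update with the unbiased estimates $\phi(a)^\top\Sigma(p_t)^{-1}\phi(a_t)y_t$.

The coefficient of $y_t$ is at most $1/(2\lambda)$ in absolute value, and $\operatorname{tr}\{\Sigma(p_t)^{-1}\Sigma(q_t)\}\le2d$. By (4), the logarithm of the total weight grows in conditional expectation by at most $\lambda\mathbb E_{q_t}f_t+6\lambda^2d$ per round. The expected regret against any $\tau$-periodic sequence is therefore at most
$$\lambda^{-1}\log(T|\mathcal A|^\tau)+10\lambda dT=\tilde O(\tau\sqrt{dT}).$$
The best such sequence is within $2\zeta_\tau T$ of the roundwise optimum. This gives both guarantees with $\beta=1$. ∎
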